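\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cc}{c_{\mathrm{cond}}}
\newcommand{\cs}{c_{\mathrm{sat}}}
\newcommand{\nul}{\operatorname{nul}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}

\title{Condensation in balanced random constraint satisfaction problems\\ with fixed domains and randomly relabeled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model RB, whose domains grow with the number of variables, has no condensed phase. We ask which random constraint satisfaction problems with a fixed domain share this property. We answer the question for all ensembles with Poisson degrees in which the values of each constraint are relabeled at random, every value is allowed equally often, and the projection of a constraint on any two positions is connected. Condensation is defined as the point where the first moment stops giving the entropy. For every domain size and arity, the condensation and satisfiability thresholds coincide if and only if all constraints are almost affine codes, or the domain has four values and all constraints are affine over $\mathbb F_2$. In every other ensemble, at a small distance $\delta$ beyond condensation and with probability bounded away from zero, solutions exist and their entropy is within $O(\delta^2)$ of the first moment. For almost affine constraints we give the common threshold explicitly.
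\end{abstract}

\maketitle

\section{Introduction}

A random constraint satisfaction problem (CSP) consists of $N$ discrete variables and about $cN$ random constraints. The cavity method predicts a standard sequence of events as the density $c$ grows \cite{KMRSZ}. The solutions first split into clusters. Then they condense on a few clusters, and in symmetric models their number falls exponentially below its mean. Finally they disappear.

Xu, Zhang, Liu and Gong \cite{XZLG} showed that model RB \cite{XuLi}, whose domain size grows with $N$, skips the second event. They contrasted it with the classical problems with fixed domains, and suggested that its growing degrees affect the phase diagram. This raises the converse question. If the domain and the average degree are fixed, must there be a condensed phase?

The difficulty is to show that solutions exist \emph{beyond} condensation, where no second moment bound on their number can hold. This has been done for particular models of large arity: hypergraph 2-coloring \cite{CZ}, not-all-equal satisfiability (NAE-SAT) \cite{CP}, and $k$-SAT \cite{DSS,HLY}. For a broad class of symmetric models, Coja-Oghlan, Kapetanopoulos and M\"uller \cite{CKM}, building on \cite{CKPZ}, located the condensation threshold and obtained the weak inequality $\cc\le\cs$. On the other side, the two thresholds coincide for random linear equations \cite{ACGM}. Gao and Morrison \cite{GM} conjectured that they also coincide for uniquely extendable constraints.

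In this paper we keep the random relabeling of values that is built into model RB, fix the domain, and allow arbitrary balanced relations subject to a connectivity condition. There are two results, valid for every domain size and arity.
\begin{itemize}
\item The inequality $\cc<\cs$ holds unless all relations are almost affine codes \cite{SA}, or are all affine over $\mathbb F_2$ on a domain of four values. With probability bounded away from zero, the entropy deficit just above $\cc$ is at most quadratic.
\item In the exceptional cases $\cc=\cs$. For almost affine codes, linear or not, the threshold is given by a formula that involves only their matroids. This covers uniquely extendable constraints with random relabeling.
\end{itemize}

The first result is proved without computing either threshold. A small tree inside the instance acts on the other variables as a weighted constraint. Its weights matter for counting, but only its support matters for satisfiability. We flatten the weights, which makes a planted solution harder to detect, and we show that the saving pays for a linear number of extra constraints. The comparison of derivatives follows the idea of Aizenman and Grimmett for strict inequalities in percolation \cite{AG}. Reweighting solutions is also an established idea \cite{AP,BRS}. The second result combines the cavity scheme of \cite{ASS,CKPZ} with potential arguments from spatially coupled codes \cite{YJNP,KYMP,GMU}.

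Section~\ref{sec:model} defines the models, states the theorems and collects the tools. Section~\ref{sec:main} proves the theorems, and Sec.~\ref{sec:end} discusses them. Three lemmas of a more standard kind are proved in the appendices.

\section{Fixed-domain models and phase transitions}\label{sec:model}

\subsection{Definitions and results}

Fix a domain $[q]=\{1,\dots,q\}$ with $q\ge2$ and an arity $k\ge2$. An \emph{ensemble} is a probability distribution $\pi$ on nonempty relations $R\subseteq[q]^k$ that is not concentrated on $[q]^k$. Its relations are those of positive probability. We use three assumptions.
\begin{enumerate}
\item[(A1)] Permuting the $q$ values in any one position leaves $\pi$ unchanged.
\item[(A2)] In each position of each relation, all values occur equally often.
\item[(A3)] The projection of each relation on any two positions is a connected bipartite graph on $q+q$ vertices.
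\end{enumerate}
Model RB has property (A1). Assumption (A3) says that no constraint implies an equation $g(\sigma_u)=g'(\sigma_v)$ with nonconstant $g,g'$.

An instance of density $c$ has $N$ variables and a Poisson number of independent constraints, with mean $cN$. Each constraint $a$ imposes a relation $R_a\sim\pi$ on $k$ independent uniform variables. Let $X$ be the number of solutions. Put $\xi_R=|R|/q^k$ and $\psi_R=\mathbf 1_R/\xi_R$, and define
\begin{equation}
W(\sigma)=\prod_a\psi_{R_a}(\sigma_a),\qquad
W=q^{-N}\sum_\sigma W(\sigma)=\frac{X}{q^N\prod_a\xi_{R_a}} .
\end{equation}
By (A1), $\E W(\sigma)=1$ for every $\sigma$. The first moment, or annealed, entropy is $s(c)=\ln q+c\,\E\ln\xi_R$. The two thresholds are
\begin{align}
\cc&=\sup\{c:\ \liminf_N\P(W\ge e^{-\varepsilon N})>0\ \text{ for every }\varepsilon>0\},\\
\cs&=\sup\{c:\ \liminf_N\P(X>0)>0\}.
\end{align}
We ask only for positive probability because a short cycle of constraints may be unsatisfiable. Clearly $\cc\le\cs$, and $\cs<\infty$ by Markov's inequality.

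Write $R_S$ for the projection of $R$ on a set $S$ of positions. The relation $R$ is \emph{almost affine} \cite{SA} if $|R_S|=q^{\rk(S)}$ with an integer $\rk(S)$ for every $S$. Examples are affine subspaces of $\mathbb F_q^k$ and arbitrary Latin squares. For $q=2$ only affine subspaces occur.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $\cc=\cs$ if and only if
\begin{enumerate}
\item[(a)] all relations are almost affine, or
\item[(b)] $q=4$ and, with $[4]$ identified with $\mathbb F_2^2$, all relations are affine subspaces of $\mathbb F_2^{2k}$.
\end{enumerate}
In every other case there are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$ and $c=\cc+\delta$,
\begin{equation}\label{eq:main}
\liminf_{N\to\infty}\P\bigl(X\ge e^{N[s(c)-C\delta^2]}\bigr)>0 .
\end{equation}
\end{theorem}

In case (a) put $\nul(S)=|S|-\rk(S)$. Let $h(\phi)=\E\nul(S)$, where $R\sim\pi$ and $S$ contains each position independently with probability $\phi$. Define
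\begin{equation}
\Phi_c(\phi)=ch(\phi)+(1-\phi)\,ch'(\phi)-1+e^{-ch'(\phi)},\qquad
c^*=\sup\{c:\ \Phi_c\le0\text{ on }[0,1]\}.
\end{equation}

\begin{theorem}\label{thm:affine}
Assume (A1) and (A2), and that all relations are almost affine. Then $\cc=\cs=c^*$.
\end{theorem}

As an example, take model RB with a fixed domain, and draw each table uniformly among the balanced ones that forbid a fraction $p$ of the tuples, where $0<p<1/2$. A balanced relation that violates (A3) has $\xi_R\le1/2$, and so does every nontrivial relation in (a) or (b). Hence $\cc<\cs$ whenever such tables exist. Theorem~\ref{thm:main} also gives $\cc<\cs$ for NAE-SAT with every $k\ge3$.

\subsection{Weighted models and the planted measure}

A \emph{factor type} $\tau$ with $j=j(\tau)$ legs is a random function $\psi_\tau:[q]^j\to[0,\infty)$ with finitely many realizations and two properties. Every realization has average $1$, also when any one argument is fixed. Its law is invariant under permuting the values of any one argument. Thus $\psi_\tau\le q^j$, and $\E\psi_\tau(y)=1$ for every $y$.

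A \emph{weighted model} is a countable family of intensities $\lambda=(\lambda_\tau)$ with $\sum_\tau\lambda_\tau q^{j(\tau)}<\infty$. On $n$ variables it has $\mathrm{Poisson}(\lambda_\tau n)$ independent factors of type $\tau$, whose legs are independent uniform variables. As before, $W(\sigma)$ is the product of the factors and $W$ is its average over $\sigma$. The original CSP is the case of the single type $\psi_R$.

The \emph{planted measure} on pairs of an assignment and an instance is $\P^*(\sigma^*,F)=q^{-n}W(\sigma^*)\P(F)$. Given the instance, $\sigma^*$ has the Gibbs law, proportional to $W(\sigma)$. Brackets $\av{\cdot}$ denote averages over independent samples from this law. With $\Lambda(z)=z\ln z$, put
\[
D=D(\lambda)=\E\Lambda(W)=\E^*\ln W .
\]
An extra factor multiplies $W$ by $\av{\psi_\tau}$, which has mean $1$. Since
\begin{equation}\label{eq:chain}
\Lambda(ZY)=Y\Lambda(Z)+Z\Lambda(Y),
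\end{equation}
it raises $D$ by $I_\tau=\E^*\Lambda(\av{\psi_\tau})\in[0,j\ln q]$, where the extra factor is independent of the instance. This also holds when the numbers of factors are fixed. In the Poisson model it gives
\begin{equation}\label{eq:der}
\partial D/\partial\lambda_\tau=nI_\tau .
\end{equation}

Choose vectors $f(a)\in\mathbb R^{q-1}$ with $f(a)\cdot f(b)=q\mathbf 1\{a=b\}-1$. The \emph{overlap} of two assignments is
\[
\rho=\frac1{n(q-1)}\sum_vf(\sigma_v)\cdot f(\sigma'_v)\in[-1,1].
\]
The moment $\av{\rho^l}$ is the average over $v_1,\dots,v_l$ of $(q-1)^{-l}|\av{f(\sigma_{v_1})\otimes\dots\otimes f(\sigma_{v_l})}|^2$. It is therefore nonnegative, and its planted mean increases when more is observed about $\sigma^*$.

Let $\omega_{\tau,S}$ be the mean squared norm of the component of $\psi_\tau$ on the set of legs $S$ in its orthogonal (Efron--Stein) decomposition. It vanishes for $|S|=1$, and $\sum_S\omega_{\tau,S}\le q^j$. By invariance, a factor with uniform legs satisfies $\E\psi_\tau(\sigma)\psi_\tau(\sigma')=1+\sum_{|S|\ge2}\omega_{\tau,S}\rho^{|S|}$. Hence
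\begin{equation}\label{eq:second}
\E W(\sigma)W(\sigma')=e^{n\Gamma(\rho)},\qquad
\Gamma(\rho)=\sum_\tau\lambda_\tau\sum_{|S|\ge2}\omega_{\tau,S}\,\rho^{|S|}.
\end{equation}
For independent uniform assignments, $\P(|\rho|\ge z)\le2e^{-nz^2/2}$. So the original CSP has $\E W^2=O(1)$ at small density, and $\cc>0$. Also $(z-1)^2/(2q^j)\le\Lambda(z)-z+1\le(z-1)^2$ on $[0,q^j]$, which gives
\begin{equation}\label{eq:bounds}
\frac1{2q^j}\sum_{|S|\ge2}\omega_{\tau,S}\,\E^*\av{\rho^{|S|}}\ \le\ I_\tau\ \le\ q^j\,\E^*\av{\rho^2}.
\end{equation}

The next two lemmas relate $D$ to condensation. They are close to results of \cite{CKM,MSS}. Appendix~\ref{app:A} proves them in the form needed here, with hard constraints, unbounded arity and no convexity assumption.

\begin{lemma}\label{lem:down}
For $c<\cc$ the original CSP has $D=o(N)$.
\end{lemma}

\begin{lemma}\label{lem:up}
Let $\lambda$ be a weighted model with $\Gamma\not\equiv0$ and $D(\lambda)=o(n)$. For every $0<t<1$, the model $t\lambda$ satisfies $\liminf_n\P(W\ge1/4)>0$.
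\end{lemma}

\subsection{Pinning and channels}

We may also observe $\sigma^*$ on an independent random set $P$ of variables. This restricts the sum in $W$ to assignments that agree with the observation, and multiplies it by $q^{|P|}$. It raises $D$ by an amount between $0$ and $\E|P|\ln q$. Equations \eqref{eq:der} and \eqref{eq:bounds} remain valid.

Let $D^T$ be the value of $D$ when $P$ consists of $t$ independent uniform variables, with $t$ uniform in $\{0,\dots,T-1\}$. We use the pinning lemma \cite{Mon,CKPZ}: for $j$ further independent uniform variables, the mean relative entropy between their joint Gibbs law and the product of its marginals is at most $j^2\ln q/T$. Indeed, let $H_t$ be the conditional entropy of a random variable's value given the instance and $t$ pins. The relative entropy is $\sum_{i<j}(H_t-H_{t+i})$, which telescopes in $t$.

A \emph{channel} $x$ is a permutation invariant law of a probability vector $\mu$ on $[q]$. We regard $\mu$ as the posterior of a uniform symbol after a noisy observation. With $\mu,\mu_1,\mu_2,\dots$ independent of law $x$, put
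\[
Q(x)=\E\,\frac{q|\mu|^2-1}{q-1},\qquad
I_\tau(x)=\E\Lambda\Bigl(\sum_y\psi_\tau(y)\prod_i\mu_i(y_i)\Bigr).
\]
The bounds \eqref{eq:bounds} hold for $I_\tau(x)$ with $Q(x)^l$ in place of $\E^*\av{\rho^l}$.

Write $o_T(1)$ for an error that vanishes when first $n\to\infty$ and then $T\to\infty$. Let $\hat x$ be the symmetrized empirical law of the Gibbs marginals of the pinned instance. Then $Q(\hat x)=\av\rho$, and the pinning lemma gives, uniformly in $\lambda$,
\begin{equation}\label{eq:pin}
I_\tau=\E^*I_\tau(\hat x)+o_T(1),\qquad
\E^*\av{(\rho-Q(\hat x))^2}=o_T(1).
\end{equation}

\section{Solution space structure of fixed-domain models}\label{sec:main}

\subsection{Cutting an instance into pieces}

Fix a small $u>0$. Call the first $\lfloor uN\rfloor$ variables \emph{inner}, and let $n$ be the number of the others. A \emph{piece} is a component of the incidence multigraph between constraints and inner variables. Isolated inner variables are ignored. A \emph{leg} of a piece is a position occupied by a variable that is not inner. The \emph{weight} of a piece is the product of its $\psi_{R_a}$, averaged over the values of its inner variables. So $W$ is the average, over the $n$ remaining variables, of the product of the weights.

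The \emph{shape} $\tau$ of a piece that is a tree records the tree and the positions, but not the relations. Say it has $r\ge1$ constraints, $m$ inner variables and $j\le kr$ legs. Given the incidences with inner variables, the relations are independent and the legs are independent and uniform.

The random weight $\psi_\tau$ of a shape is a factor type. To see this, fix one leg and root the tree at its constraint. A constraint farthest from the root averages to $1$ by (A2) and can be removed. Repeating this shows that the average is $1$. Invariance follows from (A1).

There are at most $b^r$ shapes with $r$ constraints, for some $b=b(k)$. Put $B=2bq^k$ and $\bar c=\cc+1$. Let $N_\tau$ be the number of pieces of shape $\tau$, and let
\begin{equation}\label{eq:lambda}
\lambda_\tau(c)=u^mc^r(1-u)^{j-1}e^{-ckm}/|\mathrm{Aut}\,\tau| .
\end{equation}

\begin{lemma}\label{lem:pieces}
One can choose $u$ so that $\sum_\tau B^{3r}\sup_{c\le\bar c}\lambda_\tau(c)<\infty$ and, for every $c\le\bar c$:
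\begin{enumerate}
\item[(i)] $\E\sum_\tau B^{3r}|N_\tau/n-\lambda_\tau(c)|\to0$;
\item[(ii)] all pieces are trees with probability at least $2/3$;
\item[(iii)] if $c<\cc$, the weighted model $\lambda(c)$ has $D=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting embeddings gives $\E N_\tau\le Nu^mc^r/|\mathrm{Aut}\,\tau|$. The usual computation of two moments gives $N_\tau/n\to\lambda_\tau(c)$ in $L^1$. Put $Z=B^3\bar c$. Let $G_l$ be the sum of $u^{m-1}Z^r/|\mathrm{Aut}|$ over trees rooted at an inner variable with at most $l$ levels of constraints. Then $G_0=1$ and
\[
G_{l+1}=\exp\bigl(Zk(1+uG_l)^{k-1}\bigr).
\]
If $u\le\exp(-Zk2^{k-1})$, induction gives $G_l\le1/u$. This proves summability, and (i) follows by dominated convergence.

The expected number of cycles through $l\ge1$ inner variables is at most $(\bar ck^2u)^l$. Taking $\bar ck^2u\le1/4$ gives (ii).

For (iii), condition on the incidences with inner variables. Averaging over the relations of the cyclic pieces replaces their weights by $1$. By Jensen's inequality and Lemma~\ref{lem:down}, the model with exactly $N_\tau$ factors of each type has $D=o(n)$ on average. One factor changes $D$ by at most $kr\ln q$. So by (i), passing to Poisson numbers costs $o(n)$.
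\end{proof}

\subsection{Flattening the weights}

\begin{lemma}\label{lem:flat}
Suppose that every realization of the weight of every shape is constant on its support. Then (a) or (b) holds.
\end{lemma}

\begin{proof}
Take one constraint with legs at $S$ and inner variables elsewhere. Its weight is proportional to the marginal on $S$ of a uniform tuple $y\in R$. So all these marginals are uniform on their supports. Given $y_S$, a further coordinate $y_i$ is then uniform on a set $A(y_S)$, whose size $d=|R_{S\cup\{i\}}|/|R_S|$ does not depend on $y_S$. If always $d\in\{1,q\}$, we are in case (a).

Otherwise fix $R,S,i$ with $1<d<q$. Join two such constraints through an inner variable in position $i$, and relabel that position of the second by a permutation $g$. On $R_S\times R_S$ the weight is proportional to $|A(y_S)\cap gA(y'_S)|$. Taking $g$ to be the identity shows that the sets $A(y_S)$ are equal or disjoint, so by (A2) they partition $[q]$. Now let $g$ exchange two elements of different blocks. Intersections of sizes $1$ and $d-1$ occur, and size $d$ occurs if there is a third block. Hence $d=2$ and $q=4$.

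The legs of this constraint now report which of two blocks contains $y_i$. After relabeling they report either bit of $y_i\in\mathbb F_2^2$. Take any relation $R'$, make all its variables inner, and attach such constraints to report any chosen set of its $2k$ bits. On admissible values of the legs, the weight is proportional to the probability of the reported bits. So $R'$, as a binary code, has all marginals uniform on their supports.

As above, a bit is then either determined by a given set of bits, or unbiased for all their values. Choose a maximal set of independent unbiased bits. Any other bit is determined by a minimal subset of them. It is unbiased when one member of that subset is hidden, so flipping any member flips it. It is therefore their sum plus a constant, and $R'$ is affine.
\end{proof}

Call the ensemble \emph{pairwise independent} if, in every relation, any two coordinates of a uniform tuple are independent. In that case the removal argument also works with two legs fixed. Thus every shape has $\omega_{\tau,S}=0$ for $|S|=2$.

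\begin{lemma}\label{lem:gain}
Assume (A1)--(A3) and neither (a) nor (b). For each $\eta>0$ there are a shape $\tau_0$ with weight $\psi_0$, a factor type $\tau_\flat$ with weight $\psi_\flat$ coupled to $\psi_0$, and $\gamma>0$, such that $\psi_0$ and $\psi_\flat$ have the same support and
\begin{equation}\label{eq:gain}
I_{\tau_0}(x)-I_{\tau_\flat}(x)\ge\gamma\,Q(x)^2\qquad\text{whenever }Q(x)\ge\eta .
\end{equation}
If the ensemble is not pairwise independent, one can take $\eta=0$.
\end{lemma}

\begin{proof}
Suppose first that two positions of some relation are dependent, and let $M$ be the doubly stochastic transition matrix between them. By (A3), some power $(MM^{\mathsf T})^l$ has only positive entries. It is not constant, because $MM^{\mathsf T}$ is symmetric and has rank at least $2$. Let $\tau_0$ be the corresponding path of $2l$ constraints, with a leg at each end and distinct inner variables elsewhere. With positive probability $\psi_0=q(MM^{\mathsf T})^l$. Put $\psi_\flat=1$ if $\psi_0$ is everywhere positive, and $\psi_\flat=\psi_0$ otherwise. Conditioned on being positive, $\psi_0$ is a factor type with two legs and $\omega_{\{1,2\}}>0$. The lower bound in \eqref{eq:bounds} gives \eqref{eq:gain} for all $x$.

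Now let the ensemble be pairwise independent. By Lemma~\ref{lem:flat}, some shape with $j$ legs has a weight $\chi$ that, with positive probability, is not constant on its support. Let $\chi_\flat$ be the indicator of this support, normalized to average $1$. For uniform $y\in[q]^j$, strict convexity gives
\begin{equation}\label{eq:strict}
2\gamma:=\E\Lambda(\chi(y))-\E\Lambda(\chi_\flat(y))>0 .
\end{equation}
This is the gain for a noiseless channel. We next amplify any channel with $Q\ge\eta$ to a nearly noiseless one.

Choose a position, say the first, that belongs to a set $S$ with $\omega_S>0$ for the type $\psi_R$. Turn each leg of $\chi$ into an inner variable. Attach to each of these $d$ new constraints, with the inner variable in the first position and legs elsewhere. This is $\tau_0$. Define $\psi_\flat$ like $\psi_0$, with $\chi_\flat$ in place of $\chi$. The supports agree. By pairwise independence, a new constraint averages to $1$ even when its inner variable and one leg are fixed. So $\psi_\flat$ is a factor type.

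Average a new constraint over its legs against independent vectors of law $x$, and call the result $\zeta(a)$, where $a$ is the value of its inner variable. Then $0\le\zeta\le q^k$ and $\E\zeta(a)=1$, so $\zeta$ is the likelihood function of an observation of $a$. For $a\ne a'$,
\[
\E(\zeta(a)-\zeta(a'))^2=\frac{2q}{q-1}\sum_{S\ni1}\omega_S\,Q(x)^{|S|-1}.
\]
For $Q(x)\ge\eta$, the laws of the observation under $a$ and $a'$ are thus uniformly separated in total variation. Hence $d$ independent observations identify $a$ with probability tending to $1$ as $d\to\infty$, uniformly in such $x$.

At the $i$th former leg, write the product of the $d$ functions $\zeta$ as $qZ_i\nu_i(a)$, where $\nu_i$ is a probability vector. The argument of $\Lambda$ in $I_{\tau_0}(x)$ is $ZY$, with $Z=\prod_iZ_i$ and $Y=\sum_y\chi(y)\prod_i\nu_i(y_i)$. Define $Y_\flat$ in the same way. Both $Y$ and $Y_\flat$ have mean $1$ over $\chi$, so \eqref{eq:chain} gives
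\[
I_{\tau_0}(x)-I_{\tau_\flat}(x)=\E\bigl[Z(\Lambda(Y)-\Lambda(Y_\flat))\bigr].
\]
Under the law tilted by $Z$, the $\nu_i$ are the posteriors of independent uniform symbols after $d$ observations. The right side therefore tends uniformly to \eqref{eq:strict}. For large $d$ it is at least $\gamma\ge\gamma Q(x)^2$.
\end{proof}

\subsection{Solutions beyond condensation}

We prove \eqref{eq:main} when neither (a) nor (b) holds. Let $\delta\le\min(1,\cc/2)$ and $c_\pm=\cc\pm\delta$. Put
\[
\lambda'_\tau=(1+\delta)\bigl(\lambda_\tau(c_+)+\delta B^{-r}\bigr).
\]
By \eqref{eq:lambda}, $\lambda_\tau(c_-)\ge(c_-/c_+)^r\lambda_\tau(c_+)$. Lemma~\ref{lem:pieces} and the choice of $B$ give a constant $C_0\ge1$, independent of $\delta$, with
\begin{equation}\label{eq:cost}
\sum_\tau q^{kr}\bigl(\lambda'_\tau+\lambda_\tau(c_-)\bigr)\le C_0,\qquad
\sum_\tau q^{kr}\bigl(\lambda'_\tau-\lambda_\tau(c_-)\bigr)_+\le C_0\delta .
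\end{equation}
Apply Lemma~\ref{lem:gain}, with $\eta=1/(16C_0)$ in the pairwise independent case and $\eta=0$ otherwise. Let $\lambda_*>0$ be the minimum of $\lambda_{\tau_0}(c)$ on $[\cc,\bar c]$. Set
\[
\theta=C_0\delta/(\gamma\lambda_*),\qquad \psi_\theta=(1-\theta)\psi_0+\theta\psi_\flat ,
\]
and take $\delta_0$ so small that $\theta^2\le1/(8C_0)$. Call this factor type $\tau_\theta$. Let $\lambda''$ be the model $\lambda'$ with $\tau_0$ replaced by $\tau_\theta$. We interpolate linearly from $\lambda(c_-)$ to $\lambda''$, with pins.

\medskip\noindent\emph{Step 1: the gain controls the overlap.} We claim that, uniformly along the interpolation,
\begin{equation}\label{eq:gain2}
I_{\tau_0}-I_{\tau_\flat}\ge\gamma\,\E^*\av{\rho^2}-o_T(1).
\end{equation}
If $\eta=0$, this follows from \eqref{eq:pin} and \eqref{eq:gain}. In the pairwise independent case only $\tau_\theta$ has components on two legs, and they are $\theta$ times those of $\psi_\flat$. Therefore
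\[
\Gamma(\rho)\le C_0(\theta^2\rho^2+|\rho|^3)\le\rho^2/4\qquad\text{for }|\rho|\le2\eta .
\]
Fix $\varepsilon>0$, and consider the part of the pinned $W$ that comes from assignments whose overlap with $\sigma^*$ lies in $[\varepsilon,2\eta]$. By \eqref{eq:second} its planted mean is at most $2(n+1)q^Te^{-n\varepsilon^2/4}$. The whole pinned $W$ is a likelihood ratio, so it exceeds $1/n$ with planted probability at least $1-1/n$.

Since $\sigma^*$ is itself a Gibbs sample, the overlap of two samples lies in $[\varepsilon,2\eta]$ with probability $o(1)$. By \eqref{eq:pin}, and because $\varepsilon$ is arbitrary, $\E^*[Q(\hat x)^2;\,Q(\hat x)<\eta]=o_T(1)$. For every channel, the left side of \eqref{eq:gain} is at least $-q^{j(\tau_0)}Q(x)^2$. Together with \eqref{eq:gain} and \eqref{eq:pin}, this proves \eqref{eq:gain2}.

\medskip\noindent\emph{Step 2: the gain pays for the new factors.} By convexity, $I_{\tau_0}-I_{\tau_\theta}\ge\theta(I_{\tau_0}-I_{\tau_\flat})$. Equations \eqref{eq:der}, \eqref{eq:bounds}, \eqref{eq:cost} and \eqref{eq:gain2} show that the derivative of $D^T/n$ along the interpolation is
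\[
\sum_\tau\bigl(\lambda'_\tau-\lambda_\tau(c_-)\bigr)I_\tau-\lambda'_{\tau_0}(I_{\tau_0}-I_{\tau_\theta})
\le(C_0\delta-\theta\gamma\lambda_*)\,\E^*\av{\rho^2}+o_T(1)=o_T(1).
\]
By Lemma~\ref{lem:pieces}(iii), $D(\lambda'')=o(n)$. By Lemma~\ref{lem:up}, the model $\lambda''/(1+\delta)$ has $W\ge1/4$ with probability at least some $p_0>0$, for all large $n$.

\medskip\noindent\emph{Step 3: return to the instance.} Take the original CSP at density $c_+$. With probability at least $2/3-o(1)$, all pieces are trees and $\sum_\tau B^{3r}|N_\tau/n-\lambda_\tau(c_+)|\le\delta/2$. Condition on any incidences with these properties.

If $N_\tau\ge1$, then $B^{3r}=O(n)$. For such $\tau$, the Poisson mean $n\lambda'_\tau/(1+\delta)=O(n)$ exceeds $N_\tau$ by at least $n\delta B^{-r}/2=\Omega(n^{2/3})$. There are $O(n)$ such shapes. By the Poisson tail bound, with probability $1-o(1)$ the model of Step 2 has at least $N_\tau$ factors of every type, with $\tau_\theta$ standing for $\tau_0$.

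Keep exactly $N_\tau$ factors of each type, and call the resulting weights $W_\theta(\sigma)$ and their average $W_\theta$. Given the counts and the retained factors, the $W$ of Step 2 has mean $W_\theta$. Markov's inequality then gives $\P(W_\theta\ge p_0/8)\ge p_0/2-o(1)$.

Replacing each $\psi_\theta$ by the coupled $\psi_0$ gives the true weights $W(\sigma)$ on the $n$ remaining variables. These have the same support as $W_\theta(\sigma)$, so the instance is satisfiable whenever $W_\theta>0$.

\medskip\noindent\emph{Step 4: the entropy.} The supports agree and there are finitely many realizations. So, with $0/0=0$,
\[
\E\,\frac{\psi_\theta(y)^2}{\psi_0(y)}=1+\theta^2\,\E\,\frac{(\psi_\flat(y)-\psi_0(y))^2}{\psi_0(y)}\le1+C_1\theta^2 .
\]
Call $\sigma$ bad if $W(\sigma)<e^{-C_2\theta^2n}W_\theta(\sigma)$. The mean contribution of bad assignments to $W_\theta$ is at most $e^{-C_2\theta^2n}(1+C_1\theta^2)^{N_{\tau_0}}$. This tends to $0$ for a large $C_2$ independent of $\delta$. Hence $W\ge(p_0/16)e^{-C_2\theta^2n}$ with probability bounded away from zero. Since $\theta=O(\delta)$, and $N^{-1}\ln(q^N\prod_a\xi_{R_a})\to s(c_+)$ in probability, \eqref{eq:main} follows.

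\medskip
In case (b) the instance is a system of linear equations over $\mathbb F_2$. If it is solvable, counting dimensions gives $W\ge1$, so $\cc=\cs$. Theorem~\ref{thm:main} is now reduced to Theorem~\ref{thm:affine}.

\subsection{Almost affine constraints: no solutions above $c^*$}

For an almost affine relation, $|R_{S\cup\{i\}}|/|R_S|$ is $1$ or $q$. So coordinate $i$ of a uniform tuple is either determined by the coordinates in $S$, or is uniform and independent of them. It follows that $\rk(S)\ln q$ is the entropy of the coordinates in $S$, and $\nul$ is supermodular.

The derivative $h'(\phi)$ is the expected number of positions $i$ determined by $S\setminus\{i\}$. We have $h(0)=h'(0)=0$. Supermodularity and $h\not\equiv0$ give $h''>0$ on $(0,1)$. For $\phi>0$, the ratio $\Phi_c(\phi)/c$ increases strictly with $c$. Hence $\Phi_c<0$ on $(0,1]$ for $c<c^*$, and $\max\Phi_c>0$ for $c>c^*$.

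Let $c>c^*$. Since $\Phi_c'=ch''(1-\phi-e^{-ch'})$, a maximizer $\phi$ lies in $(0,1)$ and satisfies $\phi=1-e^{-ch'(\phi)}$.

Condition on the \emph{skeleton} of the instance, meaning the variables and the rank function of each constraint. For a set $A$ of variables, let $\nul_a(A)$ be the nullity of the positions of $a$ occupied by $A$. By (A1), the expected number of assignments to $A$ compatible with all projected constraints is $q^{-e(A)}$, where
\[
e(A)=\sum_a\nul_a(A)-|A| .
\]
It suffices to show that $\max_Ae(A)=\Omega(N)$ with probability tending to $1$. One constraint changes this maximum by at most $k$, so by Azuma's inequality it is enough to bound its mean.

Start from independent $\mathrm{Bernoulli}(\phi)$ messages $m^0_{v\to a}$. Let $m^l_{a\to v}=1$ if the position of $v$ is determined by the other variables $v'$ of $a$ with $m^l_{v'\to a}=1$, and let it be $0$ otherwise. Put $m^{l+1}_{v\to a}=\max_{a'\ne a}m^l_{a'\to v}$. Let $t_v$ be the probability, given the skeleton, that $m^l_{a\to v}=1$ for some $a$. Let $S_a$ be the set of $v$ with $m^{l+1}_{v\to a}=1$ or $m^{l+1}_{a\to v}=1$.

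The skeleton converges locally to a Poisson Galton--Watson tree. On this tree, the fixed point equation shows that the messages entering a constraint stay independent $\mathrm{Bernoulli}(\phi)$. Thus
\[
\E t_v=1-e^{-ch'(\phi)},\qquad \E\nul_a(S_a)=h(\phi)+(1-\phi)h'(\phi).
\]
For the same reason, $p^l=\P(m^l_{a\to v}=1\mid\text{tree})$ is a bounded martingale in $l$. Moreover $|\P(v\in S_a\mid\text{tree})-t_v|\le|p^{l+1}-p^l|$, which tends to $0$ in $L^1$.

Take $A=\{v:t_v>z\}$ with $z$ uniform in $[0,1]$. Among random sets with given marginals, level sets of this form maximize the mean of a supermodular function \cite{Lov}. For $\nul_a$, this maximum is Lipschitz in the marginals. Letting $N\to\infty$ and then $l\to\infty$, we obtain
\[
\liminf_N N^{-1}\E\max_Ae(A)\ge\Phi_c(\phi)>0 .
\]
Therefore $\cs\le c^*$.

\subsection{Almost affine constraints: no condensation below $c^*$}

Fix $c<c^*$. By Lemma~\ref{lem:up} it suffices to prove $D=o(N)$. For linear equations, every Gibbs marginal is uniform or a point mass. For general almost affine constraints we must also rule out other marginals.

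We define two maps on channels. For $\sC x$, draw $R\sim\pi$ and a uniform position, put the input there, and complete it to a uniform tuple of $R$. Then observe $R$ and the position, and observe each other coordinate through $x$. For $\sV y$, observe the input through $d\sim\mathrm{Poisson}(ck)$ independent copies of $y$. Let $I(x)$ be $I_\tau(x)$ for the type $\psi_R$. With independent $\mu\sim x$ and $\nu,\nu_i\sim y$, put
\[
K(x,y)=\E\Lambda(q\,\mu\cdot\nu),\qquad
V(y)=\E\Lambda\Bigl(\frac1q\sum_a\prod_{i\le d}q\nu_i(a)\Bigr).
\]
The Bethe functional is $\mathcal B(x)=cI(x)+V(\sC x)-ckK(x,\sC x)$. Appendix~\ref{app:B} proves the following cavity bound.

\begin{lemma}\label{lem:cavity}
If $\limsup_ND/N>0$, there is a channel $x_*$ with $\sV\sC x_*=x_*$ and $\mathcal B(x_*)>0$.
\end{lemma}

Suppose such an $x_*$ exists. We derive a contradiction in three steps.

\medskip\noindent\emph{Step 1: convexity in ordered directions.} Write $x\preceq x'$ if the observation of $x$ can be obtained from that of $x'$ by adding noise. Mixtures and the maps $\sC,\sV$ preserve this order. The bilinear form $K$ is the mutual information between two observations of the same symbol. If $x\preceq x'$ and $y\preceq y'$, then
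\begin{equation}\label{eq:K}
K(x'-x,y'-y)\ge0 .
\end{equation}
Indeed, by the chain rule this is the conditional mutual information of the two better observations given the two worse ones.

Along segments $x_t=x+t(x'-x)$ and $y_t=y+t(y'-y)$, Eq.~\eqref{eq:chain} gives
\[
\frac{d}{dt}I(x_t)=kK(x'-x,\sC x_t),\qquad \frac{d}{dt}V(y_t)=ckK(\sV y_t,y'-y).
\]
By \eqref{eq:K}, $I$ and $V$ are monotone. Moreover, for pairs that are comparable in either direction,
\begin{equation}\label{eq:tangent}
I(x')-I(x)\ge kK(x'-x,\sC x),\qquad V(y')-V(y)\ge ckK(\sV y,y'-y).
\end{equation}

\medskip\noindent\emph{Step 2: a chain of erasure channels.} Let $e_\phi$ reveal the symbol with probability $\phi$, and otherwise reveal nothing. Because the relations are almost affine, $\sC e_\phi=e_{h'(\phi)/k}$. Also $\sV e_\phi=e_{1-\exp(-ck\phi)}$. Choose $\varepsilon>0$ and then an integer $w$ such that
\begin{equation}\label{eq:choice}
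cI(e_{2\varepsilon})+V(\sC e_{2\varepsilon})<\mathcal B(x_*),\qquad \Phi_c<-ck/w\ \text{ on }[\varepsilon,1].
\end{equation}
For a sequence $z$ indexed by $\mathbb Z$, let $\bar z_i$ be the average of $z_i,\dots,z_{i+w-1}$, and let $\tilde z_i$ be the average of $z_{i-w+1},\dots,z_i$. Keep $\phi_i=0$ for $i\le0$. Start from $\phi_i=1$ for $i\ge1$, and iterate
\[
a_i=ch'(\bar\phi_i),\qquad \phi_i\leftarrow1-e^{-\tilde a_i}\quad(i\ge1).
\]
The iterates decrease to a fixed point that is nondecreasing in $i$. Let $\phi_\infty$ and $a_\infty=ch'(\phi_\infty)$ be its limits as $i\to\infty$.

Put $g(a)=a-1+e^{-a}$, so that $\phi_i\le g'(\tilde a_i)$ for all $i$. Write $\Delta$ for the forward difference. Telescoping and the convexity of $h$ and $g$ give
\[
ch(\phi_\infty)\ge\sum_ia_i\,\Delta\bar\phi_i=\sum_i\tilde a_i\,\Delta\phi_i,\qquad
g(a_\infty)\ge\sum_i\phi_i\,\Delta\tilde a_i .
\]
The right sides add up to $\phi_\infty a_\infty-\sum_i\Delta\phi_i\,\Delta\tilde a_i$, and $\Delta\tilde a_i\le ck/w$. Hence
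\[
\Phi_c(\phi_\infty)=ch(\phi_\infty)+g(a_\infty)-\phi_\infty a_\infty\ge-ck/w ,
\]
which forces $\phi_\infty<\varepsilon$. This step is the threshold saturation argument of \cite{YJNP}.

\medskip\noindent\emph{Step 3: a chain started at $x_*$.} Keep $x_i=e_0$ outside $\{1,\dots,L\}$, and start from $x_i=x_*$ inside. Iterate $y_i=\sC\bar x_i$ for all $i$, and $x_i\leftarrow\sV\tilde y_i$ for $1\le i\le L$. Since $x_*$ is a fixed point, the iterates decrease in the order $\preceq$. They are dominated by the erasure iterates of Step 2. Consider
\[
\mathcal F(x,y)=\sum_{i\in\mathbb Z}\bigl[cI(\bar x_i)-ckK(\bar x_i,y_i)\bigr]+\sum_{i=1}^LV(\tilde y_i).
\]
Since $K(e_0,\cdot)=0$, we have $\sum_iK(\bar x_i,y_i)=\sum_{i=1}^LK(x_i,\tilde y_i)$. If $(x',y')$ is the iterate after $(x,y)$, the two inequalities \eqref{eq:tangent} give, in turn,
\[
\mathcal F(x,y)\le\mathcal F(x',y)\le\mathcal F(x',y').
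\]
Initially $\mathcal F\ge L\mathcal B(x_*)-O(w)$. After enough iterations every $x_i\preceq e_{2\varepsilon}$. As $K\ge0$, we then have $\mathcal F\le(L+w)[cI(e_{2\varepsilon})+V(\sC e_{2\varepsilon})]$. For large $L$ this contradicts \eqref{eq:choice}.

Thus $D=o(N)$ for all $c<c^*$, and $c^*\le\cc\le\cs\le c^*$. This completes the proofs of Theorems~\ref{thm:affine} and \ref{thm:main}.

\section{Conclusion and discussion}\label{sec:end}

Under (A1)--(A3), a fixed-domain ensemble has a condensed phase exactly when its relations fall outside the two exceptional families. This can be read off from the list of relations, and does not depend on their probabilities.

The proof uses small trees of bounded-degree variables, and needs a linear number of them. In model RB, with $rN\ln N$ constraints, the expected fraction of variables of bounded degree is $N^{-kr+o(1)}$. So this mechanism is absent there, in line with the suggestion of \cite{XZLG} that growing degrees change the phase diagram.

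The results have several limits. Ordinary graph coloring violates (A1) and $k$-SAT violates (A2), so neither is covered. The width $\delta_0$ given by the proof is very small. Condensation is defined through the entropy, and we do not prove that finitely many clusters carry the Gibbs measure. Finally, above $\cc$ the definition gives an exponential deficit only along a subsequence of sizes. Under the additional hypotheses of \cite{CKM}, which hold for NAE-SAT, the deficit holds for all large $N$.

\appendix

\section{Relative entropy and the number of solutions}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Since $D$ increases with $c$, we may assume that $c$ belongs to the set defining $\cc$. Fix $\beta,\varepsilon>0$. Define $W_\beta\ge W$ by replacing each $\psi_R$ with $\psi_R+\beta$. Then $\E W_\beta=e^{c\beta N}$.

Under $\P^*$ and given $\sigma^*$, the constraints are independent and their number is Poisson. By (A1), the conditional law of $W_\beta$ does not depend on $\sigma^*$. One constraint changes $\ln W_\beta$ by $O_\beta(1)$. Azuma's inequality and the Poisson tail bound give $\varepsilon'>0$ such that, for large $N$,
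\[
\P^*(\ln W_\beta\le\E^*\ln W_\beta-\varepsilon N)\le e^{-\varepsilon'N}.
\]
The event $\{W\ge e^{-\varepsilon'N/2},\ W_\beta\le e^{2c\beta N}\}$ has $\P$-probability bounded away from zero. Its planted probability is therefore $\Omega(e^{-\varepsilon'N/2})$. Comparing the two bounds gives $D\le\E^*\ln W_\beta\le(2c\beta+\varepsilon)N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
\emph{The overlap vanishes.} Choose $l$ such that $\rho^l$ has a positive coefficient in $\Gamma$. Integrate \eqref{eq:der} with pins from $t\lambda$ to $\lambda$. The lower bound in \eqref{eq:bounds} and monotonicity give $\E^*\av{\rho^l}\to0$ in the pinned model $t\lambda$. By \eqref{eq:pin} and $Q\ge0$, it follows that $\E^*\av{\rho^2}=o_T(1)$. Removing the pins can only lower this moment. So $\E^*\av{\rho^2}\to0$ in the model $t\lambda$.

\emph{Zero overlap is stable.} Write the quadratic term of $\Gamma$ for the model $t\lambda$ as $\kappa(q-1)\rho^2/2$. Suppose $\kappa>1$. Reveal each coordinate of $\sigma^*$ independently with probability $\alpha$. The same integration, with $l=2$, gives
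\begin{equation}\label{eq:alpha}
\limsup_n\E^*\av{\rho^2}=O(\alpha).
\end{equation}
We contradict this with the martingale of Kesten and Stigum \cite{KS}. Around a variable $o$, the planted instance converges locally to a Galton--Watson tree whose offspring number has finite variance. On this tree the weights have their unplanted laws, and the values are broadcast from the root through them.

For legs $i\ne i'$ of a factor, let $G_{ii'}$ be the mean of $f(y_i)f(y_{i'})^{\mathsf T}$ under the law $q^{-j}\psi(y)$. The conditional mean of $f(y_{i'})$ given $y_i$ is $G_{ii'}^{\mathsf T}f(y_i)$. Invariance gives $\E\,G_{ii'}G_{ii'}^{\mathsf T}=\omega_{\tau,\{i,i'\}}\,\mathrm{Id}/(q-1)$. Let $G_v$ be the product of these matrices along the path from $o$ to $v$. With sums over the variables at depth $d$,
\[
S_d=\kappa^{-d}\sum_vG_vf(\sigma^*_v)
\]
is a martingale with $S_0=f(\sigma_o^*)$, and $\E\sum_v\|G_v\|_F^2=(q-1)\kappa^d$. Its increments have variance $O(\kappa^{-d})$, so it is bounded in $L^2$.

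Keep only the revealed terms of $S_d$ and divide by $\alpha$. This adds variance $O(\alpha^{-1}\kappa^{-d})$. For large $d$ we obtain a local function $S$ of the observations with $\E\,S\cdot f(\sigma^*_o)=q-1$ and $\E|S|^2=O(1)$, uniformly in $\alpha$. After truncating $S$, local convergence and the Cauchy--Schwarz inequality bound $\liminf_n\E^*|\av{f(\sigma_o)}|^2$ below, independently of $\alpha$. This mean equals $(q-1)\E^*\av\rho$, contradicting \eqref{eq:alpha}. So $\kappa\le1$ for every $t<1$. As $\kappa$ is linear in $t$, in fact $\kappa<1$.

\emph{Conclusion.} Let $W_0$ be the part of $W$ that comes from assignments whose overlap with $\sigma^*$ lies in $[-\eta,\eta]$. By \eqref{eq:second}, $\E^*W_0=\E[e^{n\Gamma(\rho)};|\rho|\le\eta]$, where $\rho$ is the overlap of two uniform assignments. For $z\le\eta$, Chernoff's bound gives $\P(|\rho|\ge z)\le2\exp(-n(q-1-O(\eta))z^2/2)$. Since $\kappa<1$, we get $\E^*W_0=O(1)$ for small $\eta$.

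By the first step, $W\le2W_0$ with planted probability tending to $1$. Hence $\P^*(W\le C)\ge3/4$ for some $C$ and all large $n$. Also $\P^*(W<1/4)\le1/4$. Therefore
\[
\P(W\ge1/4)\ge\E^*[W^{-1};\,1/4\le W\le C]\ge1/(2C).\qedhere
\]
\end{proof}

\section{The cavity bound}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
A \emph{star} is a new variable together with $\mathrm{Poisson}(ck)$ constraints, each containing it in a uniform position. Averaging over its value gives a factor with a random number of legs. Define $\zeta$ as in the proof of Lemma~\ref{lem:gain}, but for a uniform position, and let $\bar\zeta$ be its average over $[q]$. Under the law tilted by $\bar\zeta$, the vector $\zeta/(q\bar\zeta)$ has law $\sC x$. So \eqref{eq:chain} gives
\[
I(x)=\E\Lambda(\bar\zeta)+K(x,\sC x),\qquad I_{\rm star}(x)=ck\,\E\Lambda(\bar\zeta)+V(\sC x).
\]
Hence $\mathcal B=I_{\rm star}-c(k-1)I$. A star of degree $d$ contributes at most $dk\ln q$, so large degrees can be truncated uniformly. In particular, $\mathcal B$ and $\sV\sC$ are continuous on the weakly compact set of channels.

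Remove the last variable, with its constraints, from an instance of size $N+1$ and density $c$. What remains has size $N$ and density $c_N=c(N/(N+1))^{k-1}$, and $N(c-c_N)\to c(k-1)$. The removed part is a star, up to an error $O(1/N)$. Restricting the pins to the first $N$ variables changes $D^T$ by $O(T^2/N)$. The planted laws at densities in $[c_N,c]$ differ by $o(1)$ in total variation. Equations \eqref{eq:der} and \eqref{eq:pin} therefore give
\[
D^T_{N+1}(c)-D^T_N(c)=\E^*\mathcal B(\hat x)+o_T(1).
\]
Summing over $N$, we get $\limsup_N\E^*\mathcal B(\hat x)\ge\limsup_ND/N-o_T(1)$.

Next we show that $\hat x$ is nearly a fixed point. To the pinned planted instance add two variables $v_1,v_2$ with their stars, and choose two uniform old variables $v_3,v_4$. The result is within $o(1)$ in total variation of the pinned planted instance of size $N+2$. In that instance the four Gibbs marginals $\mu_1,\dots,\mu_4$ are exchangeable. So for every continuous symmetric function $g$ on probability vectors,
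\[
\E^*\bigl[(g(\mu_1)-g(\mu_3))(g(\mu_2)-g(\mu_4))\bigr]=o(1).
\]
Given the old instance, the two stars have their unplanted law, tilted by the Gibbs average of their weight. By the pinning lemma, the old Gibbs law of their legs and of $v_3,v_4$ may be replaced by the product of its marginals, at a cost $o_T(1)$. After this replacement the four marginals are independent. Up to permutations of their entries, their laws are $\sV\sC\hat x,\ \sV\sC\hat x,\ \hat x,\ \hat x$. Hence
\[
\E^*\Bigl(\int g\,d(\sV\sC\hat x)-\int g\,d\hat x\Bigr)^2=o_T(1).
\]
For each $T$, take a weak limit of the law of $\hat x$ along sizes that attain $\limsup_N\E^*\mathcal B(\hat x)$. Then take a further weak limit as $T\to\infty$. The resulting random channel satisfies $\sV\sC x=x$ almost surely, and $\E\mathcal B(x)\ge\limsup_ND/N>0$. One of its realizations is the required $x_*$.
\end{proof}

\begin{thebibliography}{99}
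\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{104}, 10318 (2007).
\bibitem{XZLG} W. Xu, P. Zhang, T. Liu and F. Gong, \emph{Solution space structure of random constraint satisfaction problems with growing domains}, arXiv:1505.06802.
\bibitem{XuLi} K. Xu and W. Li, J. Artif. Intell. Res. \textbf{12}, 93 (2000).
\bibitem{CZ} A. Coja-Oghlan and L. Zdeborov\'a, \emph{The condensation transition in random hypergraph 2-coloring}, Proc. SODA (2012), arXiv:1107.2341.
\bibitem{CP} A. Coja-Oghlan and K. Panagiotou, \emph{Catching the $k$-NAESAT threshold}, Proc. STOC (2012).
\bibitem{DSS} J. Ding, A. Sly and N. Sun, Ann. of Math. \textbf{196}, 1 (2022).
\bibitem{HLY} K. He, Z. Li and K. Yang, \emph{Condensation and counting in random $k$-SAT}, arXiv:2612.43793.
\bibitem{CKM} A. Coja-Oghlan, T. Kapetanopoulos and N. M\"uller, \emph{The replica symmetric phase of random constraint satisfaction problems}, Combin. Probab. Comput. \textbf{29} (2020), arXiv:1802.09311.
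\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Adv. Math. \textbf{333}, 694 (2018).
\bibitem{ACGM} P. Ayre, A. Coja-Oghlan, P. Gao and N. M\"uller, Combinatorica \textbf{40}, 179 (2020).
\bibitem{GM} P. Gao and T. Morrison, \emph{The satisfiability threshold and solution space of random uniquely extendable constraint satisfaction problems}, arXiv:2512.13819.
\bibitem{SA} J. Simonis and A. Ashikhmin, Des. Codes Cryptogr. \textbf{14}, 179 (1998).
\bibitem{AG} M. Aizenman and G. Grimmett, J. Stat. Phys. \textbf{63}, 817 (1991).
\bibitem{AP} D. Achlioptas and Y. Peres, J. Amer. Math. Soc. \textbf{17}, 947 (2004).
\bibitem{BRS} L. Budzynski, F. Ricci-Tersenghi and G. Semerjian, J. Stat. Mech. (2019) 023302.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B \textbf{68}, 214403 (2003).
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, IEEE Trans. Inf. Theory \textbf{60}, 6943 (2014).
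\bibitem{KYMP} S. Kumar, A. J. Young, N. Macris and H. D. Pfister, IEEE Trans. Inf. Theory \textbf{60}, 7389 (2014).
\bibitem{GMU} A. Giurgiu, N. Macris and R. Urbanke, IEEE Trans. Inf. Theory \textbf{62}, 5281 (2016).
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn, \emph{Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs}, arXiv:2406.15957.
\bibitem{Mon} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{Lov} L. Lov\'asz, \emph{Submodular functions and convexity}, in Mathematical Programming: The State of the Art (Springer, 1983), p.~235.
\bibitem{KS} H. Kesten and B. P. Stigum, Ann. Math. Statist. \textbf{37}, 1463 (1966).
\end{thebibliography}

\end{document}
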